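# Functional Principal Component Regression With Many Components: Asymptotic Normality Without an Eigengap

Claude

*Autonomous unpublished manuscript*

Reiss and Ogden proved that their penalized functional principal component regression estimator is asymptotically normal when the spline basis and the number $A$ of components are fixed, the leading eigenvalues are distinct, and the coefficient lies in the leading eigenspace. This article treats the range in which $A$ is so large that sample eigenvectors near the cutoff no longer estimate their population counterparts. We prove that every linear functional of the estimator is asymptotically normal, with explicit nonrandom centering and variance. No eigengap or span condition is needed. We assume instead independent component scores with all moments, polynomial bounds on the dimension and the eigenvalues, a regularity condition on the spectrum at the cutoff, a bound on a weighted norm of the coefficient, and an asymptotically negligible penalty. For eigenvalues $j^{-\nu}$ with $\nu>1$ and a basis dimension of larger order than $A$, the theorem covers $n^{1/2+c}\le A=o(n)$, and a smooth coefficient can itself serve as the centering. The exponent $1/2$ is sharp: for Gaussian data with $A\to\infty$ and $A\log^2A=o(n^{1/2})$, we exhibit a functional with an explicit nonnormal limit.

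KEY WORDS: Central limit theorem; Functional linear model; Local law; Roughness penalty; Signal regression; Spectral projection.

## 1. INTRODUCTION

Suppose that each of $n$ scalar outcomes $y_i$ comes with a discretized signal $x_i^*$, and that the coefficient function is $B\beta$, where the $K$ columns of $B$ form a spline basis. With $x_i=B^Tx_i^*$, the model is
$$y_i=\alpha+x_i^T\beta+\varepsilon_i .\tag{1}$$
Let $X$ be the $n\times K$ matrix of the sample-centered $x_i$, and let $V_A$ contain the first $A$ eigenvectors of $S=X^TX/n$. Given a roughness penalty matrix $\Omega\succeq0$, the regularized-regression estimator FPCR$_R$ of Reiss and Ogden (2007) is
$$\hat\beta=V_A(V_A^TX^TXV_A+\lambda V_A^T\Omega V_A)^{-1}V_A^TX^Ty.\tag{2}$$

Their Theorem 1 states that $n^{1/2}(\hat\beta-\beta)$ converges to a sum $Z_1+Z_2$ of normal vectors. The first is due to the errors and the second to the estimation of eigenvectors. The theorem assumes fixed $K$ and $A$, finite fourth moments, distinct leading eigenvalues, $\lambda=o_p(n^{1/2})$, and $\beta$ in the span of the first $A$ population eigenvectors. Applications can be far from this setting. In the same authors' imaging study, $K$ greatly exceeded $n=68$, and requiring at least 30 components improved the fit.

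One line of later work uses perturbation theory. Li, Hoch, and Kosorok (2025) obtained asymptotic normality, including the eigenvector term, for Hilbert-space predictors and a fixed number of separated components. Cardot, Mas, and Sarda (2007) let the number of components grow under spacing conditions, with a random centering when the direction is fixed. Koltchinskii and Lounici (2016) and Jirak and Wahl (2022) gave limit theorems for spectral projections under absolute and relative gap conditions. For eigenvalues $j^{-\nu}$, the relative gap at $A$ is of order $1/A$, whereas the relative sampling error is of order $n^{-1/2}$. Such expansions therefore stop near $A=n^{1/2}$.

A second line uses random matrix theory. Green and Romanov (2024) found the limiting risk of principal component regression when $K$ is proportional to $n$, and Cheng (2026) studied the risk of spectral filters without that restriction. In the proportional setting, Silverstein (1990) obtained a Brownian bridge limit for projections with identity covariance and special directions. Bai, Miao, and Pan (2007) and Yang (2020) proved normality of bilinear forms in *smooth* functions of $S$. Yang's theorem is the closest to our treatment of $Z_2$, and his covariance kernel reappears here. It does not cover a sharp cutoff or a polynomially decaying spectrum.

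This article makes three contributions. First, we prove a $Z_1+Z_2$ limit theorem beyond the perturbation range, for every direction, under independent scores and conditions (C1)–(C3) below. Second, for eigenvalues $j^{-\nu}$ and smooth $\beta$, we deduce normality about $\beta$ itself when $n^{1/2+c}\le A=o(n)$. Third, we show that this conclusion fails below $n^{1/2}$.

Section 2 sets out the ingredients and recovers the theorem of Reiss and Ogden. Section 3 gives the main result, Section 4 treats polynomial decay, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. BUILDING BLOCKS

### 2.1 Notation

The $x_i$ are iid. Their law, and the nonrandom quantities $K$, $A$, $\beta$, and $\Omega$, may depend on $n$. The parameter $\lambda\ge0$ may depend on the data. The errors are independent of the signals and iid from a fixed law with mean 0 and variance $\sigma^2>0$.

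We may take $\mathsf Ex_i=0$. We use eigenvectors $e_1,\dots,e_K$ of $\Sigma=\operatorname{cov}(x_i)$ as coordinate axes, so that $\Sigma=\operatorname{diag}(\xi_1,\dots,\xi_K)$ with $\xi_1\ge\dots\ge\xi_K$. Put
$$\hat\Pi=V_AV_A^T,\qquad Q=V_A(V_A^TSV_A)^{-1}V_A^T .$$
The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$.

Our results involve a cutoff $t>0$ and a point $w_0\in\mathbb C$, specified below. These define the weighted norm
$$\|a\|_*^2=\sum_j\frac{\xi_ja_j^2}{|\xi_j-w_0|(\xi_j+t)}\tag{3}$$
and the penalty condition
$$\lambda\|\Omega\|\{(nt)^{-1}+|\beta|(nt)^{-1/2}\}=o_p(1).\tag{4}$$
When $t$, $\beta$, and $\Omega$ are fixed, (4) follows from $\lambda=o_p(n^{1/2})$.

### 2.2 The Perturbation Range

The following proposition comes from a standard relative perturbation argument (cf. Jirak and Wahl 2022). We include it for comparison and claim no novelty for its method.

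**Proposition 1.** Suppose that $\mathsf E(a^Tx_1)^4\le C(a^T\Sigma a)^2$ for all $a$, and that $\xi_A>\xi_{A+1}$, where $\xi_{K+1}=0$. Take $t=w_0=(\xi_A+\xi_{A+1})/2$. Assume (4) and $r=\sum_j\xi_j/|\xi_j-t|=o(n^{1/2})$. Let $\Pi$ be the projection on the first $A$ axes. Then for nonrandom $u=u_n$,
$$n^{1/2}u^T(\hat\beta-\Pi\beta)=n^{-1/2}\sum_i\Big\{\varepsilon_i\sum_{j\le A}\frac{u_jx_{ij}}{\xi_j}+\sum_{j\le A<k}\frac{u_j\beta_k+u_k\beta_j}{\xi_j-\xi_k}x_{ij}x_{ik}\Big\}+o_p\{\|u\|_*(1+t\|\beta\|_*)\}.$$

For a fixed model with $\Pi\beta=\beta$, the central limit theorem now gives Theorem 1 of Reiss and Ogden.

### 2.3 A Complex Substitute for the Eigengap

We use the following facts about the Marchenko–Pastur equation (Silverstein and Choi 1995; Bai and Silverstein 2010). For $\operatorname{Im}z>0$, the equation
$$z=\mathcal Z(w):=w+\frac wn\sum_j\frac{\xi_j}{w-\xi_j}\tag{5}$$
has exactly one solution $w=w(z)$ in the upper half-plane. The function $m=-1/w$ is the Stieltjes transform $\int(s-z)^{-1}\mu(ds)$ of a compactly supported probability measure $\mu$ on $[0,\infty)$. The function $w$ extends continuously to $(0,\infty)$, where $\mu$ has density $\operatorname{Im}w/(\pi|w|^2)$. We set $w(\bar z)=\overline{w(z)}$.

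Likewise, for $\xi_j>0$,
$$M_j(z)=\frac{w}{z(\xi_j-w)}=-\frac1{z(1+\xi_jm)}$$
is the Stieltjes transform of a probability measure $\mu_j$ on $[0,\infty)$, whose density on $(0,\infty)$ is
$$\frac{\xi_j\operatorname{Im}w(s)}{\pi s|\xi_j-w(s)|^2}.\tag{6}$$
This density describes how the $j$th population eigenvector is spread over the sample eigenvectors (Ledoit and Péché 2011).

Except in Proposition 1 and Theorem 3, we choose $t$ so that
$$n\mu\{(t,\infty)\}=A,\qquad\text{and put}\qquad w_0=w(t),\quad\gamma=\operatorname{Im}w_0/t .$$
Every $\xi_j$ is at distance at least $\gamma t$ from $w_0$, even when eigenvalues are tied. This distance will do the work of an eigengap.

## 3. ASYMPTOTIC RESULTS FOR FPCR$_R$

We impose the following conditions, with a constant $\delta\in(0,1/2)$.

**(C1)** The scores $\zeta_{ij}=x_{ij}/\xi_j^{1/2}$ are independent, and $\sup_{n,j}\mathsf E|\zeta_{1j}|^p<\infty$ for each $p$.

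**(C2)** The numbers $K$, $\xi_1/t$, and $t/\xi_K$ are at most $n^{1/\delta}$. Moreover, $n\gamma^2\ge n^\delta$, and for real $s$ with $|s-t|\le\delta t$,
$$\operatorname{Im}w(s)\ge\delta\gamma t,\qquad\delta t\le|w(s)|\le t/\delta,\qquad|w'(s)|\le1/\delta .$$

**(C3)** We have $t^2\|\beta\|_*^2\le\gamma/\delta$, and the penalty satisfies (4).

Define
$$\phi_j=\mu_j\{(t,\infty)\},\qquad\psi_j=\int_t^\infty s^{-1}\mu_j(ds),\qquad\kappa_j=\mathsf E\zeta_{1j}^4-3 .$$
Let $h_{jk}(z)=w/\{z(\xi_j-w)(\xi_k-w)\}$ and $\mathcal D(z,\tilde z)=\{w(z)-w(\tilde z)\}/(z-\tilde z)$. With integrals taken counterclockwise over the circle of radius $t$ about 0, put
$$L_{jk}=\frac1{2\pi\mathrm i}\oint h_{jk}(z)\,dz,\qquad W_{jk}=\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\mathcal D(z,\tilde z)h_{jk}(z)h_{jk}(\tilde z)\,dz\,d\tilde z,$$
$$\mathcal V(u,v)=\frac12\sum_{j,k}\xi_j\xi_k(u_jv_k+u_kv_j)^2W_{jk}+\sum_j\kappa_j\xi_j^2u_j^2v_j^2L_{jj}^2 .\tag{7}$$
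The proof shows that these integrals converge absolutely and that $\mathcal V\ge0$.

**Theorem 1.** Assume (C1)–(C3). Let $u=u_n$ be any sequence of nonzero nonrandom vectors, and put
$$\beta^\circ=(\phi_j\beta_j)_{j\le K},\qquad\tau_1^2=\sigma^2\sum_j\psi_ju_j^2,\qquad\tau_2^2=\mathcal V(u,\beta).$$
Then
$$\frac{n^{1/2}u^T(\hat\beta-\beta^\circ)}{(\tau_1^2+\tau_2^2)^{1/2}}\xrightarrow{d}N(0,1),\qquad\frac{\sigma^2u^TQu}{\tau_1^2}\xrightarrow{p}1 .$$

The two variances correspond to $Z_1$ and $Z_2$. To see this, formally set $w(z)=z$ and place $t$ in a gap. Then $\mu_j$ is a point mass at $\xi_j$ and $L_{jj}=0$. Also $W_{jk}$ equals $(\xi_j-\xi_k)^{-2}$ when $t$ separates $\xi_j$ from $\xi_k$, and equals 0 otherwise. This gives the variances of the two terms in Proposition 1 for independent scores.

Our main application is in Section 4, but (C2) also covers proportional growth. Suppose that its polynomial bounds hold, that $K/n$ has a finite positive limit, and that the empirical distribution of the $\xi_j$ converges weakly. Suppose also that $A/n$ tends to the limiting $\mu$-mass above a point of $(0,\infty)$ where the limiting density is positive. Then (C2) holds with $\gamma$ of order 1 (Sec. A.8).

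This example shows that the factors $\phi_j$ cannot be omitted. If the eigenvalues also stay in a compact subset of $(0,\infty)$, then (6) keeps every $\phi_j$ away from 1. Centering at $\beta$ then fails even for $\beta=e_1$, which satisfies the span condition of Reiss and Ogden.

## 4. POLYNOMIALLY DECAYING EIGENVALUES

### 4.1 More Than $n^{1/2}$ Components

**Theorem 2.** Let $\xi_j=j^{-\nu}$ with $\nu>1$. Suppose that $n^{1/2+c}\le A=o(n)$, $K/A\to\infty$, and $K\le n^C$, for constants $c,C>0$.

(a) Condition (C2) holds for large $n$, with $t\sim A^{-\nu}$ and $\gamma\sim\pi A/(\nu n)$.

(b) Assume also (C1), (4), and $|\beta_j|\le Cj^{-1-\nu/2}$. Then for every sequence of nonzero nonrandom $u$,
$$\frac{n^{1/2}u^T(\hat\beta-\beta)}{\tau_1}\xrightarrow dN(0,1),\qquad\frac{n^{1/2}u^T(\hat\beta-\beta)}{\sigma(u^TQu)^{1/2}}\xrightarrow dN(0,1).$$

The condition on $\beta$ is slightly weaker than the smoothness condition of Hall and Horowitz (2007). No smoothness is required of $u$. Taking $u$ to be a row of $B$ gives pointwise normality of the estimated coefficient function.

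### 4.2 Fewer Than $n^{1/2}$ Components

**Theorem 3.** Let the signals and errors be Gaussian, with $\xi_j=j^{-\nu}$, $\nu>1$, $K>A$, $\beta=0$, and $\lambda=0$. If $A\to\infty$ and $A\log^2A=o(n^{1/2})$, then
$$\frac{\nu n\xi_A^{1/2}}{\sigma A}\,\hat\beta_{A+1}$$
converges to the law with characteristic function $(\pi s/\sinh\pi s)^{1/2}$. Consequently, no nonrandom centering and scaling make $\hat\beta_{A+1}$ asymptotically standard normal.

Informally, the first omitted coordinate receives its noise from a few neighboring components when $A$ is below $n^{1/2}$, so its conditional variance stays random. Above $n^{1/2}$, about $A^2/n$ components contribute, and the conditional variance stabilizes.

## 5. DISCUSSION

For polynomial decay, Theorems 2 and 3 locate the exponent at which normality in all directions begins, leaving a window about $n^{1/2}$ unresolved. The threshold concerns nonrandom normalizations. With Gaussian errors and $\lambda=0$, the statistic centered at the random vector $\hat\Pi\beta$ and scaled by its conditional standard deviation is exactly normal for any $A$.

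Theorem 1 requires more of the scores than Reiss and Ogden did, so it complements Proposition 1 rather than containing it. We have not treated a data-driven $A$. Nor have we shown that generalized cross-validation or restricted maximum likelihood produces a $\lambda$ satisfying (4) when $A$ grows.

## APPENDIX: PROOFS

The resolvent estimates follow the pattern of local laws for random matrices (Knowles and Yin 2017), but they are proved here in the weighted form that we need. We also borrow recursive moment bounds (Lee and Schnelli 2018), Pleijel's (1963) inversion formula as used by Erdős and Schröder (2018), and the cumulant method for characteristic functions (Lytova and Pastur 2009).

Throughout, $Y=n^{-1/2}X$ and $G=G(z)=(S-z)^{-1}$. The symbols $\lesssim$ and $\asymp$ conceal constants independent of $n$.

### A.1 The Penalty

The unpenalized estimate is $\hat\beta_0=\hat\Pi\beta+n^{-1/2}QY^T\varepsilon$, and $\hat\beta=(I+\lambda Q\Omega/n)^{-1}\hat\beta_0$. Suppose that $\|Q\|\le2/t$ with probability tending to 1. By (4), $\lambda\|Q\|\|\Omega\|/n=o_p(1)$, so we may expand the inverse in a Neumann series. For $k\ge1$,
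$$|u^T(Q\Omega)^k\hat\Pi\beta|\le(u^TQu)^{1/2}\|Q\|^{k-1/2}\|\Omega\|^k|\beta|,$$
$$\mathsf E\big[\{u^T(Q\Omega)^kQY^T\varepsilon\}^2\mid X\big]\le\sigma^2u^TQu\,(\|Q\|\|\Omega\|)^{2k}.$$
The second bound makes $\sum_k(2\|Q\|\|\Omega\|)^{-k}|u^T(Q\Omega)^kQY^T\varepsilon|$ of order $O_p\{(u^TQu)^{1/2}\}$. This sum does not involve $\lambda$. Thus (4) gives, even for random $\lambda$,
$$n^{1/2}u^T\hat\beta=n^{1/2}u^T\hat\Pi\beta+(YQu)^T\varepsilon+o_p\{(u^TQu)^{1/2}\}.\tag{A.1}$$

### A.2 Proof of Proposition 1

Put $\Delta=S-\Sigma$, $\Gamma=|\Sigma-t|^{-1/2}$, and $G_0=(\Sigma-z)^{-1}$. The moment condition gives $\mathsf E|a^T\Delta a'|^2\lesssim|\Sigma^{1/2}a|^2|\Sigma^{1/2}a'|^2/n$. Hence
$$\mathsf E\|\Gamma\Delta\Gamma\|_F^2\lesssim r^2/n,\qquad\mathsf E|\Gamma\Delta a|^2\lesssim r|\Sigma^{1/2}a|^2/n .\tag{A.2}$$
With probability tending to 1, $\|\Gamma\Delta\Gamma\|\le1/2$. On this event $S-t$ has the same inertia as $\Sigma-t$, and $\|\Gamma^{-1}G\Gamma^{-1}\|\le2$ on $|z|=t$. Therefore
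$$\hat\Pi=I+\frac1{2\pi\mathrm i}\oint G\,dz,\qquad Q=\frac1{2\pi\mathrm i}\oint G\,\frac{dz}z,\qquad G=G_0-G_0\Delta G_0+G_0\Delta G\Delta G_0 .\tag{A.3}$$

We have $\oint|\Sigma^{1/2}G_0u|^2|dz|=2\pi t\|u\|_*^2$. So the terms of first and second order in $\Delta$ contribute $O_p(n^{-1/2})$ and $O_p(r/n)$, respectively, times $t\|u\|_*\|v\|_*$, to $u^T\hat\Pi v$. By residues, the first-order term is
$$\sum_{j\le A<k}\frac{u_jv_k+u_kv_j}{\xi_j-\xi_k}\Delta_{jk}.$$
Sample centering changes it by $O_p(t\|u\|_*\|v\|_*/n)$.

Next, let $p_j=1\{j\le A\}u_j/\xi_j$. Then $t\|p\|_*\le\|u\|_*$ and $u^Tp\le\|u\|_*^2$. The same bounds show that each of $u^TQu$, $u^T\hat\Pi p$, and $p^TSp$ equals $u^Tp+O_p(n^{-1/2}\|u\|_*^2)$. Thus
$$|YQu-Yp|^2=u^TQu-2u^T\hat\Pi p+p^TSp=o_p(\|u\|_*^2).$$
Sample centering changes $(Yp)^T\varepsilon$ by $O_p(n^{-1/2}\|u\|_*)$. Substitution in (A.1) completes the proof. ∎

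### A.3 Preliminaries for Theorem 1

Through Section A.7, we rescale the signals so that $t=1$. For $z=e^{\mathrm i\theta}$ with $0<\theta\le\pi$, put
$$N=n\gamma^2,\qquad\ell=\theta+\gamma,\qquad\omega=\ell/\theta,\qquad\rho=(\omega/n)^{1/2},\qquad b=z/w=-zm,$$
$$M=\operatorname{diag}(M_j)=(b\Sigma-z)^{-1},\qquad|v|_z=|\Sigma^{1/2}Mv|,\qquad r_j=n^{-1/2}\xi_j|M_j| .$$
The lower half-circle is handled by conjugation. Note that $n^\delta\le N\lesssim n$. For a sufficiently small absolute constant $\eta>0$, we use the increasing scales
$$\theta_*=\gamma N^{-3/4},\qquad\theta_0=n^{-1/2}N^{-\eta},\qquad\theta_1=n^{-1/2}N^{\eta},\qquad\theta_2=\gamma N^{-\eta}.$$

Write $U\prec a$, or $U=O_\prec(a)$, if $\|U/a\|_{L^p}\le C_{p,c}n^c$ for all $p$ and $c>0$, uniformly in indices, nonrandom vectors, and $z$. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$. Resolvents have norm $O(1/\theta)$, and the eigenvalues are polynomially bounded above and below. Such complements can therefore be discarded in our moment bounds.

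For the score column $\zeta_j=(\zeta_{ij})_{i\le n}$, and for $a$ and $H$ independent of it, we have
$$\zeta_j^Ta\prec|a|,\qquad\zeta_j^TH\zeta_j-\operatorname{tr}H\prec\|H\|_F .\tag{A.4}$$
These follow from Rosenthal's inequality and Bai and Silverstein (2010, lemma B.26). Let $\mathsf E_j$ denote expectation over $\zeta_j$ alone.

**Lemma A.1.** Suppose that $U-U_j\prec d_j$ for each $j$, where $U_j$ does not depend on $\zeta_j$. Here $d_j$, $a_j$, and $e$ are nonrandom.

(a) $U-\mathsf EU\prec(\sum d_j^2)^{1/2}$.

(b) If $U=\sum T_j+O_\prec(e)$, with $\mathsf E_jT_j=0$ and $T_j\prec a_j$, then $U\prec(\sum a_jd_j)^{1/2}+\max d_j+e$.

*Proof.* Part (a) is Burkholder's inequality for the martingale that reveals the columns in turn. For (b), let $f(x)=\bar x|x|^{2p-2}$. Then $\mathsf ET_jf(U)=\mathsf ET_j\{f(U)-f(U_j)\}$. With $q=\|U\|_{L^{2p}}$, Hölder's inequality gives
$$q^{2p}\lesssim n^c\Big\{\sum_ja_jd_j(q+d_j)^{2p-2}+eq^{2p-1}\Big\}$$
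for every $c>0$, which implies the claim. ∎

**Lemma A.2.** On the circle, $|w|\asymp1$, $|w'|\lesssim1$, and $|\operatorname{Im}w|\lesssim\ell$. For all $\xi\ge0$, $|\xi-w|\asymp|\xi-w_0|+\ell$. Moreover,
$$\sum_j\xi_j|M_j|^2\lesssim n,\qquad\sum_jr_j^2\lesssim1,\qquad\xi_j|M_j|\lesssim1/\ell,\qquad|v|_z^2\lesssim\|v\|_*^2/\ell,\tag{A.5}$$
$$|\mathcal D(z,\tilde z)|\lesssim(\omega\tilde\omega)^{1/2},\qquad\sum_j\psi_ju_j^2\gtrsim\gamma\|u\|_*^2,\tag{A.6}$$
where a tilde indicates evaluation at $\tilde z$.

*Proof.* The imaginary parts of $\mathcal Z(w_0)=1$ and $\mathcal Z(w_0)/w_0=1/w_0$ give
$$\sum_j\frac{\xi_j^2}{|\xi_j-w_0|^2}=n,\qquad\sum_j\frac{\xi_j}{|\xi_j-w_0|^2}=\frac n{|w_0|^2}.\tag{A.7}$$
Thus $|\mathcal Z''|\lesssim1/\gamma$ on $|w-w_0|\le\gamma/2$, while $|\mathcal Z'(w_0)|\ge\delta$. It follows that $\mathcal Z$ has an inverse with bounded derivative on a disk $|z-1|\le c\gamma$. By uniqueness, this inverse is $w(z)$ when $\operatorname{Im}z>0$.

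The Nevanlinna representation of $w=-1/m$ is $w(z)=z+\text{const}+\int(x-z)^{-1}\mu^*(dx)$, for a positive measure $\mu^*$ on $[0,\infty)$. Hence
$$\operatorname{Im}w/\operatorname{Im}z=1+\int|x-z|^{-2}\mu^*(dx).\tag{A.8}$$
This is bounded at $z_1=1+\mathrm ic\gamma$. On the part of the circle outside the disk, $|x-z|\gtrsim|x-z_1|$ for $x\ge0$. The right side of (A.8), which dominates $|w'|$, is therefore bounded there too. So $|w'|\lesssim1$ on the whole circle, $|w-w_0|\lesssim\theta$, and $\operatorname{Im}w\lesssim\ell$. The right side of (A.8) is then $O(\omega)$ everywhere, and the Cauchy–Schwarz inequality bounds $\mathcal D$.

For $\theta\le\pi/2$, we have $\operatorname{Im}w\ge\max(\gamma-C\theta,\sin\theta)\gtrsim\ell$. For $\theta\ge\pi/2$, we have $\operatorname{Re}m\ge0$ and $|m|\le1$, so $\operatorname{Re}w\le0$ and $|w|\ge1$. In both cases $|\xi-w|\gtrsim\ell$. Together with $|w-w_0|\lesssim\theta$, this gives the comparison for $|\xi-w|$. Taking $\xi=0$ gives $|w|\asymp1$.

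Now (A.5) follows from (A.7) and $\ell(\xi+1)\lesssim|\xi-w_0|+\ell$. Finally, (6) and (C2) give
$$\psi_j\gtrsim\gamma\xi_j\int_0^\delta\frac{ds}{(|\xi_j-w_0|+s/\delta)^2}\gtrsim\frac{\gamma\xi_j}{|\xi_j-w_0|(\xi_j+1)}.\qquad∎$$

We next give a circular version of Pleijel's formula. Define
$$I_\theta[f]=\frac1\pi\int_\theta^\pi\operatorname{Re}f(e^{\mathrm i\varphi})\,d\varphi+\frac\theta\pi\operatorname{Re}f(e^{\mathrm i\theta}),$$
$$k_0(s,z)=\frac s{s-z},\qquad k_1(s,z)=\frac1{s-z}+\frac1{z(s+1)} .$$

**Lemma A.3.** Let $0<\theta<1/2$ and $s\ge0$. Let $\chi\in[0,1]$, with $\chi=1\{s>1\}$ if $|s-1|>\theta$. Then, reading $0/0$ as 0,
$$|\chi s^{-p}-I_\theta[k_p(s,\cdot)]|\lesssim\theta^2s/|s-e^{\mathrm i\theta}|^2,\qquad p=0,1.$$

*Proof.* For $s\ne1$, residues give $I_0[k_p]=1\{s>1\}s^{-p}$. On the circle,
$$\operatorname{Re}k_0=\frac12+\frac{s^2-1}{2|s-z|^2},\qquad\int_0^\pi\frac{|s^2-1|}{|s-e^{\mathrm i\varphi}|^2}\,d\varphi=\pi .$$
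Since $0\le|s-e^{\mathrm i\theta}|^2-|s-e^{\mathrm i\varphi}|^2\le s\theta^2$ for $0\le\varphi\le\theta$, the difference $I_0[k_0]-I_\theta[k_0]$ satisfies the stated bound. When $|s-1|\le\theta$, that bound is of order 1, which accommodates any $\chi$ and also $s=1$.

For $p=1$ and $s\le1/2$, use $\partial k_1/\partial z=O(s)$. For $s>1/2$, use $k_1=k_0/s+\bar z/(s+1)$ and $I_\theta[\bar z]=O(\theta^3)$. ∎

### A.4 The Sample Eigenvalues

Let $J=I-n^{-1}\mathbf{11}^T$, so that the $j$th column of $Y$ is $Y_j=(\xi_j/n)^{1/2}J\zeta_j$. A superscript $(j)$ means that this column is replaced by 0. Put
$$R=(YY^T-z)^{-1},\qquad\hat m=n^{-1}\operatorname{tr}R,\qquad g_j=n^{-1}\zeta_j^TJR^{(j)}J\zeta_j .$$
The Schur and Sherman–Morrison formulas give
$$G_{jj}=-\frac1{z(1+\xi_jg_j)},\qquad1+z\hat m=\frac1n\sum_j\frac{\xi_jg_j}{1+\xi_jg_j},\qquad\hat m-\hat m^{(j)}=-\frac{\xi_jg_j'}{n(1+\xi_jg_j)},\tag{A.9}$$
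where $g_j'=dg_j/dz$. By (5), the middle identity also holds with $\hat m$ and every $g_j$ replaced by $m$.

**Lemma A.4.** For $\theta\ge\theta_*$,
$$\hat m-m\prec(n\theta)^{-1},\qquad\mathsf E_jg_j-m\prec(n\theta)^{-1},\qquad g_j-m\prec\rho,\qquad\|R^{(j)}\|_F\prec n\rho .$$
Moreover, on an overwhelming event the $A$th and $(A+1)$th eigenvalues of $S$ lie in $[1-\theta_0,1+\theta_0]$.

*Proof.* Note that $\rho^2/\ell=(n\theta)^{-1}$ and $\rho/\ell\le N^{-1/8}$. By interlacing and $R^{(j)}\mathbf1=-\mathbf1/z$, both $\hat m^{(j)}$ and $\mathsf E_jg_j$ are within $O\{(n\theta)^{-1}\}$ of $\hat m$.

If $|\hat m-m|\le\ell$, then $\|R^{(j)}\|_F\lesssim n\rho$. For $\theta\le\pi/2$ this follows from $\|R^{(j)}\|_F^2=n\operatorname{Im}\hat m^{(j)}/\sin\theta$, and otherwise from $\|R^{(j)}\|\le1$. Put $\Lambda=\max_j|g_j-\hat m|$ and fix a small $c>0$. By (A.4) and a polynomially fine net in $\theta$, there is an overwhelming event on which $\Lambda\le n^c\rho$ at every $\theta\ge\theta_*$ with $|\hat m-m|\le\ell$.

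Differentiating the equation for $m$ gives $z-n^{-1}\sum\xi_j(1+\xi_jm)^{-2}=w/w'$. Hence, when $|\hat m-m|+\Lambda$ is at most a small multiple of $\ell$, Taylor expansion of (A.9) and the bounds (A.5) give
$$\frac w{w'}(\hat m-m)=\frac1n\sum_j\frac{\xi_j(g_j-\hat m)}{(1+\xi_jm)^2}+O\Big\{\frac{(|\hat m-m|+\Lambda)^2}\ell\Big\}.\tag{A.10}$$
This implies $|\hat m-m|\lesssim\Lambda$. At $z=-1$, the quantities $g_j$, $\hat m$, and $m$ are nonnegative, and monotonicity in (A.9) gives $|\hat m-m|\le\Lambda$. Continuity in $\theta$ now yields $|\hat m-m|+\Lambda\prec\rho$ throughout the range.

To improve this, apply Lemma A.1(b) to (A.10), with
$$U=\hat m-m,\qquad T_j=\frac{w'\xi_j(g_j-\mathsf E_jg_j)}{nw(1+\xi_jm)^2},\qquad U_j=\hat m^{(j)}-m-\frac{\xi_j\mathsf E_jg_j'}{n(1+\xi_jm)} .$$
Here $e=(n\theta)^{-1}$ and $\sum a_j\lesssim\rho$. Since $g_j'-\mathsf E_jg_j'\prec\rho/\theta$ and $\mathsf E_jg_j'\prec\omega$, we can take $d_j=\rho/(n\ell\theta)$. Thus $\hat m-m\prec(n\theta)^{-1}$, and the four displayed bounds follow.

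Now integrate Lemma A.3, with $p=0$ and $\theta=\theta_*$, against $\mu$ and against the spectral distribution of $YY^T$. We have $\int s|s-z|^{-2}\mu(ds)=\operatorname{Im}(zm)/\sin\theta\lesssim\omega$, and similarly for $\hat m$. So the number of sample eigenvalues above 1 differs from $n\mu\{(1,\infty)\}$ by $O_\prec(1+n\gamma\theta_*)=O_\prec(N^{1/4})$.

This argument used (C2) only at the point where the circle meets the positive axis. It applies equally at the radii $1\pm\theta_0$, where $\operatorname{Im}w\sim\gamma$. Each of the intervals $(1-\theta_0,1)$ and $(1,1+\theta_0)$ has $n\mu$-mass of order $n\gamma\theta_0=N^{1/2-\eta}$. This exceeds the counting error by a power of $n$, which proves the last assertion. ∎

In particular, $G_{jj}\prec|M_j|$ and
$$G_{jj}-M_j=z\xi_jM_j^2(g_j-m)+O_\prec\{\xi_j|M_j|^2/(n\theta)\}.\tag{A.11}$$

### A.5 The Sample Eigenvectors

Let $f_i$ be the $i$th column of $J$.

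**Lemma A.5.** For nonrandom $u,v\in\mathbb C^K$ and $\theta\ge\theta_0$,
$$u^T(G-M)v\prec n^{-1/2}\omega^{3/4}|u|_z|v|_z,\qquad|YGv|\prec\omega^{1/2}|v|_z .\tag{A.12}$$
For $\theta\ge\theta_1$,
$$f_i^TRf_i-m\prec n^{-1/2}\omega,\qquad|Rf_i|^2\prec\omega,\qquad f_i^TYGv\prec n^{-1/2}\omega|v|_z .\tag{A.13}$$

The point of (A.12) is that $\omega^{3/4}$ is integrable at $\theta=0$.

*Proof.* We may take $u,v$ real with $|u|_z=|v|_z=1$. Put $\bar u_j=\xi_j^{1/2}|M_ju_j|/|u|_z$, and define $\bar v_j$ likewise. Both sequences have unit sum of squares. Since $\omega\lesssim N^{1/2+\eta}$ for $\theta\ge\theta_0$, small $\eta$ ensures that
$$N^{2\eta}\omega/N^{1/2}\lesssim N^{-1/10}\omega^{1/4},\qquad\text{and hence}\qquad(n^{1/2}\theta)^{-1}\lesssim N^{-1/10}\omega^{1/4}.\tag{A.14}$$

Let $a^{(j)}(v)=R^{(j)}Y^{(j)}v$ and $q_j(v)=v_j-Y_j^Ta^{(j)}(v)$. Block inversion gives
$$(Gv)_j=G_{jj}q_j(v),\qquad YGv=a^{(j)}(v)-zG_{jj}q_j(v)R^{(j)}Y_j,\qquad R=R^{(j)}+zG_{jj}R^{(j)}Y_jY_j^TR^{(j)}.\tag{A.15}$$
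It also shows that $u^TGv-G_{jj}q_j(u)q_j(v)$ does not depend on $\zeta_j$.

We have $|R^{(j)}Y_j|\prec(\xi_j\omega)^{1/2}$ and $\xi_j|M_j|\rho\lesssim N^{-1/8}$. Applying (A.4) in (A.15) and absorbing the small terms, we obtain
$$|R^{(j)}f_i|\prec|Rf_i|,\qquad|a^{(j)}(v)|\prec|YGv|+\omega^{1/2}.$$

*Step 1: the diagonal of $R$.* Suppose that $|Rf_i|^2\prec\Phi$ for a nonrandom $\Phi\ge\omega$. By (A.15), $f_i^T(R-R^{(j)})f_i\prec r_j\Phi/n^{1/2}$. The rows are exchangeable, so $\mathsf Ef_i^TRf_i=\mathsf E\hat m+O(1/n)$. Lemmas A.1(a) and A.4 then give
$$f_i^TRf_i-m\prec\Phi/n^{1/2}.$$
For $\theta\le\pi/2$, the identity $|Rf_i|^2=\operatorname{Im}(f_i^TRf_i)/\sin\theta$ lets us replace $\Phi$ by $\omega+\Phi/(n^{1/2}\theta)$. When $\theta\ge\theta_1$, finitely many iterations from a polynomial bound reach $\Phi=\omega$. For $\theta>\pi/2$, we already have $|Rf_i|\le1$. This proves the first two bounds in (A.13).

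For $\theta_0\le\theta\le\theta_1$, the inequality $|s-e^{\mathrm i\theta}|\gtrsim(\theta/\theta_1)|s-e^{\mathrm i\theta_1}|$ allows $\Phi=N^{2\eta}\omega$. By (A.14), therefore,
$$f_i^TR^{(j)}f_i\prec\omega^{1/4}\qquad(\theta\ge\theta_0).\tag{A.16}$$

*Step 2: bilinear forms of $G$.* Suppose now that $|YGu|^2+|YGv|^2\prec\Phi$, with $\Phi\ge\omega$. Write $u^T(G-M)v=\sum T_j$, where
$$T_j=u_jv_j(G_{jj}-M_j)-u_jG_{jj}Y_j^Ta^{(j)}(v)\prec\bar u_j(\Phi/n)^{1/2}.$$
By (A.16),
$$\mathsf E_j\{(g_j-m)Y_j^Ta^{(j)}(v)\}=\frac{\xi_j^{1/2}\mathsf E\zeta_{1j}^3}{n^{3/2}}\sum_i(f_i^TR^{(j)}f_i)\,a^{(j)}_i(v)\prec\frac{\xi_j^{1/2}\omega^{1/4}\Phi^{1/2}}n .$$
Combining this with (A.11), Lemma A.4, and (A.14), we find that
$$\mathsf E_jT_j\prec n^{-1/2}\omega^{1/4}\,\bar u_j(\bar v_j+r_j\Phi^{1/2}).$$
Thus $\sum\mathsf E_jT_j\prec n^{-1/2}\Phi^{3/4}$. Furthermore,
$$G_{jj}q_j(u)q_j(v)-M_ju_jv_j\prec d_j:=(\bar u_j+\bar v_j)(\Phi/n)^{1/2}+r_j\Phi/n^{1/2}.$$
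Lemma A.1(b), applied to the terms $T_j-\mathsf E_jT_j$, gives
$$u^T(G-M)v\prec n^{-1/2}\Phi^{3/4}+\Phi/(n\ell).\tag{A.17}$$

For $\theta\le\pi/2$, we have $|YGv|^2=\operatorname{Im}(zv^TGv)/\sin\theta$ and $\operatorname{Im}(zv^TMv)\lesssim\ell$. So (A.17), applied to the pairs $(u,u)$ and $(v,v)$, and (A.14) let us replace $\Phi$ by $\omega+N^{-1/10}\Phi$. Finitely many iterations reach $\Phi=\omega$. For $\theta>\pi/2$, use $|YG(z)v|\le|YG(\mathrm i)v|$ and $|v|_z\asymp|v|_{\mathrm i}$. Now (A.17) gives (A.12).

*Step 3: mixed forms.* By (A.15),
$$f_i^T\{YGv-a^{(j)}(v)\}\prec n^{-1/2}\omega(\bar v_j+r_j).$$
The variables $f_i^TYGv$ are exchangeable and sum to 0, so each has mean 0. Lemma A.1(a) finishes the proof. ∎

### A.6 The Normal Limit for the Projection

Let $u,v$ be real with $\|u\|_*=\|v\|_*=1$, so that $|u|_z|v|_z\lesssim1/\ell$. Let $\mathcal C$ be the unit circle with the arc $|\arg z|<\theta_2$ removed, and define the real random variable
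$$F=\frac{n^{1/2}}{2\pi\mathrm i}\int_{\mathcal C}u^T(G-M)v\,dz .$$

**Lemma A.6.** We have $0\le\mathcal V(u,v)\lesssim\log^2n$. Uniformly for bounded $s$,
$$\mathsf Ee^{\mathrm isF}-e^{-s^2\mathcal V(u,v)/2}\to0.$$

*Proof.* Let $\mathcal V_2$ be (7) with all integrals restricted to $\mathcal C$. By Lemma A.2, the integrand of (7), written as one double integral, is $O\{(\omega\tilde\omega)^{1/2}/(\ell\tilde\ell)\}$. Hence $|\mathcal V|\lesssim\log^2n$ and $\mathcal V-\mathcal V_2=O(N^{-\eta/2}\log n)$.

Equation (5) gives
$$\mathcal D(z,\tilde z)=\sum_{p\ge0}\Big\{\frac1n\sum_l\frac{\xi_l^2}{(\xi_l-w)(\xi_l-\tilde w)}\Big\}^p .$$
The series converges uniformly on $\mathcal C\times\mathcal C$, because $n^{-1}\sum\xi_l^2|\xi_l-w|^{-2}=1-\operatorname{Im}z/\operatorname{Im}w<1$, with the ratio defined by continuity at $-1$. Since $\mathcal C$ is symmetric under conjugation, each $p$ contributes a sum of squares of real numbers to $W_{jk}$. The term $p=0$ contributes $L_{jk}^2$. As $\kappa_j\ge-2$, we get $\mathcal V_2\ge0$. Shrinking the removed arc gives $\mathcal V\ge0$.

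Put $\Psi=e^{\mathrm isF}$. It suffices to prove, uniformly for bounded $s$, that
$$\mathsf EF\Psi=\mathrm is\mathcal V_2\,\mathsf E\Psi+o(1).\tag{A.18}$$
Indeed, this is a linear differential equation for $\mathsf E\Psi$ as a function of $s$, and $\mathcal V_2\ge0$.

On $\mathcal C$ we have $\omega\lesssim N^\eta$. Write $U\preccurlyeq a$, or $U=O_*(a)$, if $U\prec N^{C\eta}a$ for an absolute constant $C$. For $x\in\{u,v\}$, put
$$a_i(x)=f_i^TYGx,\qquad c_j(x)=\xi_j^{1/2}(Gx)_j,\qquad\alpha_j=\xi_j^{1/2}M_ju_j .$$
The identity $G-M=M(b\Sigma-S)G$ becomes
$$n^{1/2}u^T(G-M)v=n^{1/2}b\sum_j\alpha_jc_j(v)-\sum_{i,j}\alpha_j\zeta_{ij}a_i(v).\tag{A.19}$$
We multiply by $\Psi$ and apply, in each variable $\zeta=\zeta_{ij}$, the expansion
$$\mathsf E\zeta f(\zeta)=\sum_{k=1}^3\frac{\operatorname{cum}_{k+1}(\zeta)}{k!}\mathsf Ef^{(k)}(\zeta)+O\Big[\mathsf E\Big\{(1+|\zeta|^5)\sup_{|y|\le|\zeta|}|f^{(4)}(y)|\Big\}\Big].\tag{A.20}$$
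This follows from Taylor's theorem, since it is exact for cubics.

*Derivative bounds.* Write $\partial=\partial/\partial\zeta_{ij}$. Differentiation gives $\partial(a_i,c_j)^T=-\Theta(a_i,c_j)^T$ and $\partial\Theta=-\Theta^2$, where
$$\Theta=n^{-1/2}\begin{pmatrix}\xi_j^{1/2}f_i^TYGe_j&zf_i^TRf_i\\ \xi_jG_{jj}&\xi_j^{1/2}f_i^TYGe_j\end{pmatrix}.$$
Hence $\partial^k(a_i,c_j)^T=(-1)^kk!\,\Theta^k(a_i,c_j)^T$.

Now let $d_j=\bar u_j+\bar v_j+r_j$. Then $\sum d_j^2\lesssim1$, and both $r_j$ and $n^{-1/2}$ are $O(N^{-1/2})$. In the next two displays, bounds involving $a_i(x)$ and $c_j(x)$ are in units of $|x|_z$. Lemma A.5 gives
$$\begin{gathered}a_i\preccurlyeq n^{-1/2},\qquad c_j=\xi_j^{1/2}M_jx_j+O_*(r_j)\preccurlyeq d_j,\\ \Theta_{11}\preccurlyeq r_jn^{-1/2},\qquad\Theta_{12}=-bn^{-1/2}+O_*(1/n),\qquad\Theta_{21}\preccurlyeq r_j .\end{gathered}\tag{A.21}$$
In particular, $\|\Theta^2\|\preccurlyeq r_jn^{-1/2}$. Matrix multiplication yields
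$$\begin{gathered}\partial a_i=bn^{-1/2}c_j+O_*(d_j/n),\qquad\partial^2a_i=-2bn^{-1/2}\Theta_{21}a_i+O_*(N^{-1/2}d_j/n),\\ \partial^3a_i,\ \partial^4a_i\preccurlyeq N^{-1/2}d_j/n,\qquad\partial^kc_j\preccurlyeq n^{-1/2}d_j\quad(1\le k\le3).\end{gathered}\tag{A.22}$$

Put $D_j=d_j+\int_{\mathcal C}\tilde d_j|d\tilde z|/\tilde\ell$, so that $\sum D_j^2\prec1$. Then
$$\begin{gathered}\partial F=-\frac1{2\pi\mathrm i}\int_{\mathcal C}\{\tilde c_j(u)\tilde a_i(v)+\tilde c_j(v)\tilde a_i(u)\}\,d\tilde z\preccurlyeq n^{-1/2}D_j,\\ \partial^2F=-\frac{2n^{-1/2}}{2\pi\mathrm i}\int_{\mathcal C}\tilde b\,\tilde c_j(u)\tilde c_j(v)\,d\tilde z+O_*(D_j/n),\qquad\partial^3F,\ \partial^4F\preccurlyeq D_j/n .\end{gathered}\tag{A.23}$$
Consequently, $\partial^2\Psi=\mathrm is\Psi\,\partial^2F+O_*(D_j/n)$ and $\partial^3\Psi,\partial^4\Psi\preccurlyeq D_j/n$.

Call a term of $\partial^k\{a_i(v)\Psi\}$ *negligible* if it is $O_*(N^{-1/2}|v|_zD_j/n)$. After multiplication by $\alpha_j$, summation over $i$ and $j$, and integration in $z$, such a term contributes $O_*(N^{-1/2})$.

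*The remainder.* By (A.21)–(A.23), every term of $\partial^4(a_i\Psi)$ is negligible. We must check that this remains true under the supremum in (A.20). A shift of $\zeta_{ij}$ by $h$ multiplies $(a_i,c_j)^T$ by $(I+h\Theta)^{-1}$, and it replaces $\Theta$ by
$$\{\Theta+h(\det\Theta)I\}/\det(I+h\Theta).$$
Both $\operatorname{tr}\Theta$ and $\det\Theta$ are $O_*(r_jn^{-1/2})$. So the upper bounds on $|a_i|$, $|c_j|$, and the entries of $\Theta$ persist uniformly for $|h|\le2|\zeta_{ij}|\prec1$. These are the only bounds needed for the remainder.

*The term $k=2$.* Up to negligible errors, each of $(\partial^2a_i)\Psi$, $\partial a_i\,\partial\Psi$, and $a_i\,\partial^2\Psi$ is linear in $a_i$ or $\tilde a_i$, with coefficients that do not depend on $i$. The sum over $i$ vanishes, because $\sum_if_i=0$.

*The term $k=3$.* Only $3\,\partial a_i\,\partial^2\Psi$ is not negligible. Insert (A.22) and (A.23), and replace each $c_j$ by its leading term in (A.21). The errors are again negligible. Including the minus sign in (A.19), the contribution at $z$ is
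$$\mathrm is\,\mathsf E\Psi\sum_j\kappa_j\xi_j^2u_j^2v_j^2\,h_{jj}(z)\,\frac1{2\pi\mathrm i}\int_{\mathcal C}h_{jj}(\tilde z)\,d\tilde z,$$
where we used $h_{jk}=bM_jM_k$. Integration in $z$ gives $\mathrm is\,\mathsf E\Psi$ times the second sum in $\mathcal V_2$.

*The term $k=1$.* Put $u^\sharp=\Sigma Mu$. By (A.5), $|u^\sharp|_{\tilde z}\lesssim|u|_z/\gamma$ for every $\tilde z$. The derivative of $a_i$ combines with the first term of (A.19) to give $\Psi$ times
$$n^{-1/2}(YGu^\sharp)^TYGv+n^{1/2}z\{n^{-1}\operatorname{tr}(JR)-m\}\sum_j\alpha_jc_j(v).$$
This is $O_*(N^{-1/2}|u|_z|v|_z)$ by Lemmas A.4 and A.5. The derivative of $\Psi$ gives
$$\frac{\mathrm is\Psi}{2\pi\mathrm i}\int_{\mathcal C}\{(u^{\sharp T}\tilde Gu)(v^TGS\tilde Gv)+(u^{\sharp T}\tilde Gv)(v^TGS\tilde Gu)\}\,d\tilde z .\tag{A.24}$$

For the first factors, (A.12) gives
$$u^{\sharp T}\tilde Gx=\sum_j\xi_jM_j\tilde M_ju_jx_j+O_*(N^{-1/2}|u|_z|x|_{\tilde z}).$$
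For the second factors, use $GS\tilde G=(zG-\tilde z\tilde G)/(z-\tilde z)$. Let $\ell_+$ and $\ell_-$ be the larger and smaller of $\ell$ and $\tilde\ell$. By Lemma A.2, the norms $|\cdot|_z$ and $|\cdot|_{\tilde z}$ differ by a factor of at most $C\ell_+/\ell_-$. Thus, when $|z-\tilde z|\ge N^{-1/4}\ell_+$,
$$v^TGS\tilde Gx=\mathcal D(z,\tilde z)\,b\tilde b\sum_k\xi_kM_k\tilde M_kv_kx_k+O_*(N^{-1/4}|v|_z|x|_{\tilde z}).$$
On the remaining set, the left side and the leading term are both $O_*(|v|_z|x|_{\tilde z})$, by (A.12) and (A.6). That set has measure $O(N^{-1/4}\log n)$ under $|dz||d\tilde z|/(\ell\tilde\ell)$.

Integrating (A.24) in $z$ therefore gives $\mathrm is\Psi$ times the first sum in $\mathcal V_2$, with error $O_*(N^{-1/4})$. For small $\eta$, all errors tend to 0. This proves (A.18). ∎

### A.7 Proof of Theorem 1

Keep $\|u\|_*=\|v\|_*=1$, and work on the overwhelming event of Lemma A.4. There $\|Q\|\le2$. Lemma A.3 applies with any $\theta\in[\theta_0,1/2)$ to each sample eigenvalue, with $\chi$ indicating whether its eigenvector is retained.

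Apply that lemma with $\theta=\theta_0$ to $S$ and to each $\mu_j$. By the Cauchy–Schwarz inequality, the errors in the resulting bilinear forms are at most a constant times
$$\theta_0^2\big(|YGu||YGv|+\omega|u|_z|v|_z\big)\prec\theta_0,\qquad z=e^{\mathrm i\theta_0}.$$
Hence
$$u^T\hat\Pi v-\sum_j\phi_ju_jv_j=I_{\theta_0}[z\,u^T(G-M)v]+O_\prec(\theta_0).$$
By (A.12), the endpoint term and the integral over $[\theta_0,\theta_2]$ are together
$$O_\prec\Big(n^{-1/2}\int_0^{\theta_2}\omega^{3/4}\,\frac{d\theta}\ell\Big)=O_\prec(n^{-1/2}N^{-\eta/4}).$$
Therefore
$$n^{1/2}\Big(u^T\hat\Pi v-\sum_j\phi_ju_jv_j\Big)=F+o_p(1).\tag{A.25}$$

The same argument with $k_1(S,z)=G(z)+\bar zG(-1)$ gives
$$u^TQu-\sum_j\psi_ju_j^2\prec n^{-1/2}=\gamma N^{-1/2}.$$
By (A.6), $\sigma^2u^TQu/\tau_1^2\to1$ in probability.

Next use $k_1$ with $\theta=\theta_1$. The singular value decomposition of $Y$ and Lemma A.5 give, with $z=e^{\mathrm i\theta_1}$,
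$$f_i^TYQu\prec n^{-1/2}+\theta_1^2\,|(I+zR)f_i|\,|YGu|\prec\theta_1=\gamma N^{-1/2+\eta}.$$
Since $|YQu|^2=u^TQu\gtrsim\gamma$ with probability tending to 1, the largest coordinate of $YQu$ is $o_p(|YQu|)$. By Lindeberg's theorem, the conditional law of $(YQu)^T\varepsilon/\tau_1$ given $X$ converges in probability to $N(0,1)$.

Put $\tau^2=\tau_1^2+\tau_2^2$. If $\beta=0$, then (A.1) finishes the proof. Otherwise, take $v=\beta/\|\beta\|_*$. By (C3) and (A.6), $\|\beta\|_*/\tau$ is bounded. Equations (A.1) and (A.25) give
$$n^{1/2}u^T(\hat\beta-\beta^\circ)/\tau=(YQu)^T\varepsilon/\tau+\|\beta\|_*F/\tau+o_p(1).$$
Condition on $X$ and then apply Lemma A.6. The characteristic function of the right side is $\exp\{-s^2(\tau_1^2+\tau_2^2)/(2\tau^2)\}+o(1)$, as required. ∎

### A.8 Proof of Theorem 2, and the Proportional Case

(a) Rescale so that $\xi_A=1$, and put $a=A/n$. Then $\mathcal Z(w)=w+aH_n(w)$, where
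$$H_n(w)=\frac wA\sum_{j\le K}\frac1{w(j/A)^\nu-1}.$$
This is a Riemann sum for
$$H(w)=w\int_0^\infty\frac{dx}{wx^\nu-1}=c_\nu(-w)^{1-1/\nu},\qquad c_\nu=\frac{\pi/\nu}{\sin(\pi/\nu)} .$$
If $|w|\asymp1$ and $\operatorname{dist}(w,[0,\infty))\gtrsim a$, the integrand has total variation $O(1/a)$. Uniformly for such $w$,
$$H_n(w)-H(w)=O\{n/A^2+(A/K)^{\nu-1}\}=o(1).\tag{A.26}$$

For $s$ in a compact subset of $(0,\infty)$, put $w_s=s-aH(s+\mathrm i0)$, so that $\operatorname{Im}w_s=a(\pi/\nu)s^{1-1/\nu}$. On the disk $|w-w_s|\le\operatorname{Im}w_s/2$, we have $\mathcal Z(w)-s=w-w_s+o(a)$. Apply Rouché's theorem to $\mathcal Z(w)=s+\mathrm iy$, use uniqueness in (5), and let $y\downarrow0$. This gives $w(s)=w_s+o(a)$. Cauchy's estimate then gives $w'(s)=1+o(1)$.

The density of $\mu/a$ thus converges locally uniformly to $s^{-1-1/\nu}/\nu$. To control its tail, note that $w(-y)\le-y$ for $y>0$, so
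$$\mu\{(y,\infty)\}\le2\int\frac{s\,\mu(ds)}{s+y}=\frac2n\sum_j\frac{\xi_j}{\xi_j-w(-y)}\le2ac_\nu y^{-1/\nu}.$$
Hence $\mu\{(s,\infty)\}/a\to s^{-1/\nu}$. It follows that $t\to1$ and $\gamma\sim\pi a/\nu$, and (C2) holds.

(b) Return to the original units. Splitting the sum (3) at $j=A/2$ gives
$$t^2\|\beta\|_*^2/\gamma\lesssim nA^{-2\nu-1}+n^2A^{-2\nu-3}\lesssim n^{-1/2}.$$
So (C3) holds. By Lemma A.6 and (A.6), $\tau_2^2/\tau_1^2\lesssim n^{-1/2}\log^2n$.

By the Cauchy–Schwarz inequality, it remains to show that $n\sum_j(1-\phi_j)^2\beta_j^2/\psi_j\to0$. Lemma A.2 gives $\psi_j\gtrsim\gamma\xi_j/(\xi_j+t)^2$. Together with (A.26), it also gives $|1-b|\lesssim\gamma$ on $|z|=t$. Thus, for $j\le A/2$,
$$|1-\phi_j|=\frac1{2\pi}\Big|\oint\Big(M_j-\frac1{\xi_j-z}\Big)dz\Big|=\frac1{2\pi}\Big|\oint\frac{(1-b)\xi_jM_j}{\xi_j-z}\,dz\Big|\lesssim\frac{\gamma t}{\xi_j}.$$
Since $\beta_j^2/\xi_j\lesssim j^{-2}$, these indices contribute $O(n\gamma t^2)=O(A^{1-2\nu})$. The others contribute $O\{nt^2/(\gamma A)\}=O(n^2A^{-2\nu-2})$. Both terms tend to 0. ∎

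We now verify the proportional example of Section 3. There $\mathcal Z$ converges locally uniformly on the upper half-plane. Let $c_0$ be the limit of $K/n$, let $P_\infty$ be the limiting law of the $\xi_j$, and let $w_\infty$ correspond to the limiting cutoff. Positive density means that $\operatorname{Im}w_\infty>0$. The limiting version of (A.7) shows that the real part of the limiting derivative at $w_\infty$ is
$$2c_0(\operatorname{Im}w_\infty)^2\int\frac{\xi^2\,P_\infty(d\xi)}{|\xi-w_\infty|^4}>0 .$$
So the inverses $w$ and their derivatives converge uniformly near the limiting cutoff. Weak convergence of $\mu$ and positivity of the density imply that $t$ converges to that cutoff. Hence (C2) holds.

### A.9 Proof of Theorem 3

Use the notation of Section A.2, including its choice of $t$. Here $r\lesssim A\log A$. Let $j=A+1$.

In (A.3), the first two terms of $G_{jj}$ contribute 0 to $Q_{jj}$, because all their poles lie inside the circle. The third term is $(\Delta e_j)^TG(\Delta e_j)/(\xi_j-z)^2$. By (A.2), replacing $G$ with $G_0$ in this term changes $Q_{jj}$ by at most
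$$\frac{2\|\Gamma\Delta\Gamma\|\,|\Gamma\Delta e_j|^2}{t^2-\xi_j^2}=O_p\Big(\frac{r^2A}{n^{3/2}t}\Big)=o_p\Big(\frac{A^2}{nt}\Big).$$
Evaluating the remaining integral by residues, we obtain
$$Q_{jj}=\sum_{k\le A}\frac{\Delta_{jk}^2}{\xi_k(\xi_k-\xi_j)^2}+o_p\Big(\frac{A^2}{nt}\Big).$$

Given $\zeta_j$, the $\Delta_{jk}$ with $k\le A$ are independent centered normal variables with variances $\xi_j\xi_k|J\zeta_j|^2/n^2$. Also $|J\zeta_j|^2/n\to1$ in probability. The ratio $j(\xi_{j-k}-\xi_j)/(\nu\xi_j)$ is at least $k$ by convexity, and it tends to $k$ for fixed $k$. Dominated convergence gives
$$\nu^2n\xi_AQ_{jj}/A^2\xrightarrow d\sum_{k\ge1}U_k^2/k^2,$$
where the $U_k$ are iid $N(0,1)$.

Given $X$, the estimate $\hat\beta_j$ is $N(0,\sigma^2Q_{jj}/n)$. The limiting characteristic function is therefore
$$\prod_{k\ge1}(1+s^2/k^2)^{-1/2}=(\pi s/\sinh\pi s)^{1/2}.$$
This law is nondegenerate and not normal. The last assertion follows from the convergence of types theorem. ∎
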